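# Quasi-Polynomially Many Knapsacks for Exact Online Packing of Integer-Sized Unweighted Items

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Consider the online removable knapsack problem in which the capacity is an integer $N$, all sizes are integers, and the value of each item equals its size. For $N\ge4$, no deterministic algorithm always ends with an optimal packing. We ask how many knapsacks, each run by its own online algorithm on the same input, guarantee that one of them does. We prove that this number lies between $N^{\Omega(\log N/\log\log N)}$ and $N^{O(\log N)}$. Equivalently, the advice complexity of exact optimality is $\log^2N$ up to a factor of $O(\log\log N)$. The upper bound needs no removal, and the lower bound allows it. We apply these results to items of arbitrary size when the player's capacity is enlarged by a factor of $1+\delta$. There, $O(\log^2(1/\delta))$ advice bits secure a $1-\delta$ fraction of the optimum, for unweighted items without removal and for weighted items with removal. This is tight up to a factor of $O(\log\log(1/\delta))$.

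**key words:** online algorithm, knapsack problem, advice complexity, resource augmentation, shattering.

## 1. Introduction

In the online removable knapsack problem of Iwama and Taketomi [1], items are revealed one at a time. The player may pack the current item and may throw away packed items, but a discarded item never comes back. An item is *unweighted* if its value equals its size.

Fujiwara, Hanji, and Yamamoto [2] restricted the capacity and the sizes to integers. They determined the best worst-case ratio $R$ between the offline optimum and the value obtained by a deterministic player. Let $\Phi=(\sqrt5-1)/2$.

**Theorem 1.** ([2]) For integer-sized unweighted items and capacity $N$,
$$R=\max\left\{\frac{N}{\lceil N\Phi\rceil+1},\ \min\left\{\frac{N}{\lceil N\Phi\rceil},\frac{\lceil N\Phi\rceil}{N-\lceil N\Phi\rceil+1}\right\}\right\}.$$

In particular, one knapsack can always reach the optimum only when $N\le3$. Suppose instead that the player runs several knapsacks. Each receives its own copy of the input, nothing is moved between them, and the best one counts at the end.

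*How many knapsacks of capacity $N$ are needed so that one of them is always optimal?*

We denote this number by $K(N)$. Then $\lceil\log K(N)\rceil$ is the number of bits of advice about the input that a single knapsack needs in order to be optimal.

The question depends on the integer setting, since for real sizes no finite number of knapsacks suffices [3]. For integer sizes there are two natural guesses. Bellman's dynamic program [4] keeps only $N+1$ partial solutions, which suggests that $K(N)$ is polynomial. However, that program duplicates partial solutions, and a knapsack cannot be duplicated. One may then expect to need a knapsack for every multiset of sizes that could form the optimum, which gives $2^{\Theta(\sqrt N)}$. We show that both guesses are wrong.

### 1.1 Our Contribution

All logarithms are binary, except for $\ln$. Our main theorem is the following.

**Theorem 2.** For integer-sized unweighted items, as $N\to\infty$,
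$$\left(\frac1{24}-o(1)\right)\frac{\log^2N}{\log\log N}\ \le\ \log K(N)\ \le\ (1+o(1))\log^2N .$$
The upper bound is achieved by algorithms that never remove a packed item.

The two bounds are Lemma 1 in Section 3 and Lemma 3 in Section 4. They differ by a factor of $O(\log\log N)$, which we have not been able to remove.

The advice in the upper bound is a preview of at most $\log(N+1)$ items of an optimal solution. From these the player infers every other decision, however long the input is and however many items the solution has.

The same bounds apply to randomized algorithms. One direction follows by running a uniformly random one of the $K(N)$ algorithms. The other follows by averaging over the input distribution of Lemma 1.

**Corollary 1.** Let $p(N)$ be the supremum of all $p$ such that some randomized algorithm for integer-sized unweighted items is optimal with probability at least $p$ on every input. Then $\log(1/p(N))$ satisfies both bounds of Theorem 2.

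The upper bound extends to weighted items, a direction proposed in [2], provided that the values are bounded integers.

**Theorem 3.** Let $N\ge2$ and $V\ge1$. For capacity $N$, sizes in $\{1,\dots,N\}$, and values in $\{0,\dots,V\}$, an optimal packing can be obtained without removal from $O(\log N\cdot\log(NV))$ advice bits.

The integer problem also yields nearly tight bounds for real sizes under resource augmentation.

**Theorem 4.** Let $0<\delta\le1/2$. Suppose that sizes are real numbers in $(0,1]$, the optimum is taken with capacity $1$, and the player has capacity $1+\delta$. Then $O(\log^2(1/\delta))$ advice bits suffice to obtain at least $1-\delta$ times the optimum

1. for unweighted items, without removal;
2. for items with arbitrary nonnegative real values, with removal.

As $\delta\to0$, this guarantee requires $\Omega(\log^2(1/\delta)/\log\log(1/\delta))$ bits, even for unweighted items with removal.

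Theorem 3 follows from Lemma 3, and Theorem 4 from Lemmas 2 and 8.

### 1.2 Related Works

Böckenhauer, Komm, Královič, and Rossmanith [5] began the study of advice for the online knapsack problem, without removal. For unweighted items and capacity $1+\delta$, they obtained the ratio $1+O(\delta)$ from $O(\delta^{-1}\log\delta^{-1})$ bits. This is the best earlier bound that we know, and Theorem 4 replaces it by a polylogarithmic one. For weighted removable items with capacity $1+\delta$ and no advice, Iwama and Zhang [6] showed that the best deterministic ratio is $1/\delta$.

Böckenhauer, Frei, and Rossmanith [3] treated removable items of real size without augmentation. They showed that optimality needs advice linear in the number of items, whereas the ratio $1+\varepsilon$ can be reached with an amount that depends only on $\varepsilon$. Their lower bound of $\Omega(\log(1/\varepsilon))$ bits presents mutually exclusive items and then the complement of one of them.

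For integer sizes, that construction gives $\log K(N)=\Omega(\log N)$, and describing the optimal solution gives $\log K(N)=O(\sqrt N)$. We know of no better earlier bound on either side.

Halldórsson, Iwama, Miyazaki, and Taketomi [7] studied online algorithms that maintain several solutions, with and without duplication, for the independent set problem. Theorem 2 shows that, for our problem, the cost of forbidding duplication is superpolynomial but at most quasi-polynomial.

Our proofs borrow three known ideas.

- The lower bound writes lattice points of a sphere as integers, as Behrend [8] did.
- The backward induction in Lemma 7 adapts the proof of Pajor's lemma [9], that a set system shatters at least as many sets as it has members; see also the order shattering of [10]. Alon, Hanneke, Holzman, and Moran [11] used this counting for partial concept classes, and their argument is the closest to ours.
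- Bounding a number of items logarithmically by exchanging subsets of equal sum is familiar from Eisenbrand and Shmonin [12].

The proofs below do not rely on results from these papers.

## 2. Preliminaries

We write $\#X$ for the cardinality of a set $X$ and $\langle y,z\rangle$ for the standard inner product. Juxtaposition denotes concatenation of sequences.

### 2.1 Problem Statement

An input is a finite sequence of items $\sigma=(u_1,\dots,u_n)$. Item $u$ has size $|u|$ and value $v(u)\ge0$. For a set $B$ of items, $|B|$ and $v(B)$ are its total size and total value. Items at different positions are distinct even if their sizes and values agree.

Unless stated otherwise, the capacity is a positive integer $N$ known to the player, and all sizes lie in $\{1,\dots,N\}$.

A deterministic online algorithm starts with $B_0=\emptyset$. After seeing $u_1,\dots,u_t$, and without knowing $n$, it chooses $B_t\subseteq B_{t-1}\cup\{u_t\}$ with $|B_t|\le N$. It works *without removal* if $B_{t-1}\subseteq B_t$ always holds.

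### 2.2 Evaluation of Algorithms

Let $ALG(\sigma)=v(B_n)$. Let $OPT(\sigma)$ be the largest value of a set of items of $\sigma$ of total size at most $N$. A finite family $\mathcal F$ of deterministic online algorithms is *exact* if
$$\max_{ALG\in\mathcal F}ALG(\sigma)=OPT(\sigma)\quad\text{for every input }\sigma.$$
Thus $K(N)$ is the least cardinality of an exact family for unweighted items, with removal allowed.

An algorithm with $b$ *advice bits* receives, before the first item, a string of $b$ bits chosen by an oracle that knows $\sigma$. This is the same as a family of at most $2^b$ deterministic algorithms, of which the oracle selects one.

## 3. Lower Bound

Forcing the player to guess one out of $N^{\Omega(1)}$ items costs $\Omega(\log N)$ bits. We force about $\log N/\log\log N$ such guesses in a row.

With a fixed list of items this is impossible, because only $N+1$ total sizes are available to distinguish the combinations of guesses. We therefore let the items of each round depend on the correct answers of the earlier rounds.

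**Lemma 1.** Let $r\ge2$ be an integer, and let
$$N\ge N_r:=(r+1)\left(r2^r(3r)^{6r}+r\right).$$
There is a distribution on inputs of integer-sized unweighted items such that every deterministic online algorithm satisfies
$$\Pr[ALG(\sigma)=OPT(\sigma)]\le(3r)^{-r(3r-5)/2}.$$
Consequently, $\log K(N)\ge(\frac1{24}-o(1))\log^2N/\log\log N$.

*Proof.* **(I) Nested sets of vectors.** Put $d=3r$. The inner product of two vectors of $\{0,\dots,d-1\}^d$ is an integer between $0$ and $d(d-1)^2$, so it takes at most $d^3$ values. Fix a largest set $X_1\subseteq\{0,\dots,d-1\}^d$ on which $\langle y,y\rangle$ is constant. Then $\#X_1\ge d^{d-3}$.

For $i=1,\dots,r$ in turn, draw $z_i$ uniformly from $X_i$. If $i<r$, let $X_{i+1}$ be a largest subset of $X_i$ on which $y\mapsto\langle z_i,y\rangle$ is constant, breaking ties by a fixed rule. The set $X_i$ is determined by $z_1,\dots,z_{i-1}$, and
$$\#X_i\ge d^{d-3i}=d^{3(r-i)}.\tag{1}$$

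We claim that for all $y_1\in X_1,\dots,y_r\in X_r$,
$$\sum_{i=1}^ry_i=\sum_{i=1}^rz_i\quad\Longrightarrow\quad y_i=z_i\text{ for all }i.\tag{2}$$
Suppose otherwise, and let $i$ be the first index with $y_i\ne z_i$. Take the inner product of $\sum_j(y_j-z_j)=0$ with $z_i$. The terms with $j<i$ vanish by the choice of $i$. The terms with $j>i$ vanish because $y_j,z_j\in X_{i+1}$. Hence $\langle z_i,y_i\rangle=\langle z_i,z_i\rangle$.

Both vectors lie in $X_1$, so also $\langle y_i,y_i\rangle=\langle z_i,z_i\rangle$. This gives $\langle y_i-z_i,y_i-z_i\rangle=0$, a contradiction.

**(II) The input.** Put
$$Q=d^2,\qquad P=r2^rQ^d,\qquad W=\left\lfloor\frac N{r+1}\right\rfloor+1.$$
The assumption on $N$ reads $N/(r+1)\ge P+r$. Therefore
$$P<W,\qquad rW+P\le N<(r+1)W.\tag{3}$$

The input begins with $r$ rounds. Round $i$ presents one item $u(i,y)$ for each $y=(y^{(1)},\dots,y^{(d)})\in X_i$, in lexicographic order, where
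$$|u(i,y)|=W+2^{i-1}Q^d+\sum_{h=1}^dy^{(h)}Q^{h-1}.$$
Call these items *ordinary*, and call $|u(i,y)|-W$ the *excess* of $u(i,y)$. Each excess is positive and less than $2^rQ^d$. Hence any set of at most $r$ ordinary items has total excess less than $P$. By (3), its total size is less than $N$, while $r+1$ ordinary items never fit together.

Let $Z=\{u(1,z_1),\dots,u(r,z_r)\}$. The input ends with one item $f$ of size $N-|Z|\ge1$. Thus $OPT(\sigma)=N$.

**(III) The optimum is unique.** Consider a set of total size $N$. By (II), it consists of $f$ and a set $Y$ of at most $r$ ordinary items with $|Y|=|Z|$. The total excesses of $Y$ and $Z$ both lie in $[0,W)$. Division by $W$ shows that $\#Y=r$ and that the two total excesses are equal.

Add up the excesses in base $Q$. No carry arises in the lowest $d$ positions, since $r(d-1)<Q$. Hence the vectors of the items of $Y$ sum to $\sum_iz_i$, and their coefficients $2^{i-1}$ sum to $2^r-1$.

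These $r$ powers of two are distinct. Otherwise, repeatedly merging two equal powers would express $2^r-1$ as a sum of fewer than $r$ distinct powers of two. So $Y$ has exactly one item from each round, and (2) gives $Y=Z$.

**(IV) The probability of success.** Fix a deterministic algorithm. Let $F_i$ be the event that it holds $u(i,z_i)$ at the end of round $i$. By (III), it can be optimal only if $F_1,\dots,F_r$ all occur.

Condition on $z_1,\dots,z_{i-1}$. This fixes the input up to the end of round $i$. It therefore fixes the outcomes of $F_1,\dots,F_{i-1}$ and the contents of the knapsack at the end of round $i$. The knapsack has at most $r$ items, and $z_i$ is still uniform in $X_i$. By (1), the conditional probability of $F_i$ is at most $r/\#X_i\le d^{1-3(r-i)}$. Hence
$$\Pr[F_1\cap\dots\cap F_r]\le\prod_{i=1}^rd^{1-3(r-i)}=d^{-r(3r-5)/2}.$$

**(V) Asymptotics.** By the union bound, an exact family has at least $d^{r(3r-5)/2}$ members. Choose the largest $r$ with $N_r\le N$. Since $\log N_r=(6+o(1))r\log r$, we have $r=(\frac16+o(1))\log N/\log\log N$. Therefore
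$$\log K(N)\ge\left(\frac32-o(1)\right)r^2\log r=\left(\frac1{24}-o(1)\right)\frac{\log^2N}{\log\log N}.\qquad\square$$

The bound transfers to real sizes by scaling.

**Lemma 2.** In the setting of Theorem 4, consider a family of algorithms, with removal allowed, whose best member obtains at least $(1-\delta)OPT(\sigma)$ on every unweighted input. The family has at least $K(\lceil1/\delta\rceil-1)$ members.

*Proof.* Put $N=\lceil1/\delta\rceil-1$, so that $\delta<1/N$. Consider only inputs whose sizes are multiples of $1/N$. A set of size at most $1+\delta$ then has size at most $1$. Moreover, $(1-\delta)OPT(\sigma)>OPT(\sigma)-1/N$, so a packing that meets the guarantee is optimal. Multiplying all sizes by $N$ gives an exact family for capacity $N$. $\square$

## 4. Upper Bound

We treat unweighted and weighted items together. Put $\ell=\lfloor\log(N+1)\rfloor$.

**Lemma 3.** Suppose that, for each size in $\{1,\dots,N\}$, the value of an item of that size belongs to a known set of at most $\nu$ numbers. Then there is an exact family of at most
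$$\bigl(1+\nu N(1+\ln N)\bigr)^{\ell}$$
algorithms, all working without removal.

Taking $\nu=1$ gives the upper bound of Theorem 2, and taking $\nu=V+1$ gives Theorem 3. We prove the lemma in Section 4.3.

### 4.1 Bellman's Algorithm Revisited

Dynamic programming stores one best set for each attainable total size. We need a specific rule for breaking ties.

Let $A\ne A'$ be sets of items of a sequence $\tau$ with $|A|=|A'|$. We say that $A$ is *better* than $A'$ if either

- $v(A)>v(A')$, or
- $v(A)=v(A')$ and the last item of the symmetric difference $A\triangle A'$ belongs to $A'$.

The second rule prefers the set with the smaller sum of $2^t$ over its positions $t$. Hence "better" is a strict total order on the sets of any given total size.

A set $A$ is *canonical in $\tau$* if $|A|\le N$ and $A$ is the best set of total size $|A|$ in $\tau$. Each attainable total size in $\{0,\dots,N\}$ has exactly one canonical set. In particular, some optimal solution is canonical.

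**Lemma 4.** If $A$ is canonical in $\tau$ and $\tau'$ is a subsequence of $\tau$, then $A\cap\tau'$ is canonical in $\tau'$.

*Proof.* Clearly $|A\cap\tau'|\le N$. Suppose that a set $C$ of items of $\tau'$ has the same total size as $A\cap\tau'$ and is better. Put $A'=(A\setminus\tau')\cup C$. Then
$$|A'|=|A|,\qquad v(A')-v(A)=v(C)-v(A\cap\tau'),\qquad A'\triangle A=C\triangle(A\cap\tau').$$
So $A'$ is better than $A$, a contradiction. $\square$

We give an item the *label* $(x,w,j)$ if it is the $j$th item of the input with size $x$ and value $w$. Distinct items have distinct labels, and the player can compute the label of an item when it arrives.

**Lemma 5.** If $A$ is canonical in $\sigma$, then the label $(x,w,j)$ of each item of $A$ satisfies $jx\le N$.

*Proof.* Every earlier item with the same size and value also belongs to $A$, since otherwise exchanging the two would give a better set. Hence $jx\le|A|\le N$. $\square$

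### 4.2 Naming the Solution Fails

The obvious advice is the multiset of sizes in an optimal solution. For unweighted items this is a partition of an integer at most $N$, so $O(\sqrt N)$ bits describe it.

Advice from which this multiset can be read in advance cannot be much shorter. Let $m$ be the largest integer with $m(m+1)/2\le N$. Every subset of $\{1,\dots,m\}$, presented as an input, is its own unique optimum. Such advice therefore needs $m=\Omega(\sqrt N)$ bits.

The player must instead infer most of the solution from the input. Our algorithm uses a few previewed items as a test. It discards the current item when doing so is compatible with *every* combination of decisions on the previewed items still to come. The test covers all combinations even though all previewed items will in fact be packed, and this is what keeps the preview short.

### 4.3 Upper Bound for Integer-Sized Items

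Let $B$ be a set of items of a sequence $\pi$, and let $\eta$ be a sequence of further items. We say that $(\pi,B)$ *admits* $\eta$ if
$$B\cup U\text{ is canonical in }\pi\eta\quad\text{for every set }U\text{ of items of }\eta.$$
The property depends on $\eta$ only through its sequence of sizes and values. It is therefore also defined when $\eta$ is given as a list of labels.

**Lemma 6.** If $(\pi,B)$ admits $\eta$, then $\eta$ has at most $\ell$ items.

*Proof.* If $\eta$ has $k$ items, the sets $B\cup U$ are $2^k$ distinct canonical sets in $\pi\eta$. Their total sizes are distinct members of $\{0,\dots,N\}$. Hence $2^k\le N+1$. $\square$

Algorithm PV, for "preview," takes a list of labels as its parameter.

**Algorithm 1: PV.**

```
Input:      a sequence of items σ
Output:     a knapsack B of capacity N
Parameter:  a list η of at most ℓ labels

B ← ∅;  π ← the empty sequence
foreach item u of σ do
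    append u to π
    if η is non-empty and its first entry is the label of u then
        delete the first entry of η
        put u into B if it fits                      // (a)
    else if (π, B) admits η then
        discard u                                    // (b)
    else
        put u into B if it fits                      // (c)
end
```

**Lemma 7.** Let $A$ be canonical in $\sigma$. There is a list of labels of at most $\ell$ items of $A$ with which PV packs exactly $A$.

*Proof.* Write $\sigma=(u_1,\dots,u_n)$, $\pi_t=(u_1,\dots,u_t)$, and $A_t=A\cap\pi_t$.

**(I) Construction of the list.** We define sequences $\eta_n,\dots,\eta_0$ backward, starting with the empty sequence $\eta_n$. Given $\eta_t$, call step $t$ *ambiguous* if $u_t\in A$ and $(\pi_t,A_{t-1})$ admits $\eta_t$. Put
$$\eta_{t-1}=\begin{cases}u_t\eta_t&\text{if step $t$ is ambiguous},\\ \eta_t&\text{otherwise}.\end{cases}$$
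Thus $\eta_t$ is a subsequence of $(u_{t+1},\dots,u_n)$ consisting of items of $A$. We show by backward induction that
$$(\pi_t,A_t)\text{ admits }\eta_t\qquad(0\le t\le n).\tag{4}$$
For $t=n$, this says that $A$ is canonical in $\sigma$. Assume (4) for some $t\ge1$.

Suppose that step $t$ is ambiguous, and let $U$ be any set of items of $\eta_t$. The set $A_{t-1}\cup U$ is canonical in $\pi_t\eta_t$ by ambiguity. The set $A_{t-1}\cup\{u_t\}\cup U$ is canonical in $\pi_t\eta_t$ by (4). Since $\pi_t\eta_t=\pi_{t-1}\eta_{t-1}$, these two statements together are exactly (4) for $t-1$.

Suppose that step $t$ is not ambiguous. For every set $U$ of items of $\eta_t$, the set $A_t\cup U$ is canonical in $\pi_t\eta_t$. Delete $u_t$ from this sequence. By Lemma 4, $A_{t-1}\cup U$ is canonical in $\pi_{t-1}\eta_t$. Since $\eta_{t-1}=\eta_t$, this is again (4) for $t-1$.

By (4) for $t=0$ and Lemma 6, $\eta_0$ has at most $\ell$ items. We give their labels to PV.

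**(II) Behavior of PV.** We show by forward induction that after $t$ items, PV holds $A_t$ and its remaining list consists of the labels of $\eta_t$. This is clear for $t=0$. Assume it for $t-1$. If $u_t\in A$, then $u_t$ fits, because $|A_t|\le N$.

If step $t$ is ambiguous, the first entry of the list is the label of $u_t$. PV executes (a), after which it holds $A_t$ and has the list $\eta_t$.

Otherwise the list is $\eta_{t-1}=\eta_t$. It contains only labels of later items, so (a) is not executed. There are two cases.

- If $u_t\notin A$, then $A_{t-1}=A_t$. By (4), PV executes (b).
- If $u_t\in A$, then $(\pi_t,A_{t-1})$ does not admit $\eta_t$, since the step is not ambiguous. PV executes (c).

In both cases PV then holds $A_t$. At the end it holds $A_n=A$. $\square$

*Proof of Lemma 3.* The number of possible labels $(x,w,j)$ with $jx\le N$ is at most
$$\nu\sum_{x=1}^N\lfloor N/x\rfloor\le\nu N(1+\ln N).$$
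Take one copy of PV for each list of at most $\ell$ such labels. Padding the lists with a blank symbol shows that there are at most $(1+\nu N(1+\ln N))^\ell$ copies. None of them removes an item. Every input has a canonical optimal solution, and by Lemmas 5 and 7 one of the copies packs it. $\square$

*Example.* Let $m\ge3$ and $N=m(m+1)/2$, and consider the unweighted input $(1,2,\dots,m)$. A preview of the two items $m-1$ and $m$ makes PV pack all $m$ items. Indeed, suppose that PV holds $1,\dots,t-1$ and receives $t\le m-2$. The set $\{1,\dots,t-1,m\}$ is not canonical in $(1,\dots,t,m-1,m)$, because replacing $m$ and $t-1$ (just $m$ if $t=1$) by $m-1$ and $t$ gives a better set. So the test fails, and PV packs $t$.

*Note.* For integer values at most $V$, canonical sets can be computed by dynamic programming. By Lemma 6, each test of admission involves at most $N+1$ sets $U$. Hence both PV and the oracle run in time polynomial in $n$, $N$, and $\log V$.

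### 4.4 Upper Bound for Arbitrary-Sized Items

We now prove the upper bounds of Theorem 4. We use the usual separation into large and small items, as in [3], [5], and pass the rounded large items to an exact family.

**Lemma 8.** In each of the two cases of Theorem 4, there is a family of $2^{O(\log^2(1/\delta))}$ algorithms with capacity $1+\delta$ whose best member obtains at least $(1-\delta)OPT(\sigma)$ on every input $\sigma$.

*Proof.* Let $m$ be the least power of two with $m\ge4/\delta$. An item is *large* if its size exceeds $1/m$, and *small* otherwise. The *rounded size* of a large item $u$ is $\lceil m^2|u|\rceil$, which is at least $m+1$. Items of value zero are ignored.

Fix an optimal solution for capacity $1$, and split it into its large part $O_L$ and its small part $O_S$. Since $\#O_L<m$, the total rounded size $s$ of any subset of $O_L$ satisfies
$$s/m^2\le|O_L|+1/m,\qquad s\le m^2+m.\tag{5}$$
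Put $g=\lceil m|O_S|\rceil\in\{0,\dots,m\}$.

Each algorithm below is specified by a few parameters, and we describe their correct values for $\sigma$. If incorrect parameters would make an algorithm exceed the capacity, it stops changing its knapsack. An algorithm for integer capacity $s$ is shown only items of rounded size at most $s$. For $s=0$ it packs nothing.

**(I) Unweighted items.** We include in the family the algorithm that packs every item that fits. It suffices if the input has total size at most $1$. Otherwise $OPT(\sigma)\ge1/2$: either some item has size at least $1/2$, or greedy packing exceeds $1/2$.

Let $s$ be the total rounded size of $O_L$. The parameters are $s$, $g$, and a member of the exact family of Lemma 3 for capacity $s$ and unweighted items.

That member processes the rounded large items. The correct member packs a set $A$ of total rounded size exactly $s$. By (5), $A$ has at most $m$ items, and so
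$$|O_L|-1/m\le(s-m)/m^2\le|A|\le|O_L|+1/m.$$

A small item is packed whenever the packed small items then have total size at most $g/m$. Either all small items are packed, or their packed size exceeds $(g-1)/m$. In both cases this size lies between $|O_S|-1/m$ and $|O_S|+1/m$.

Nothing is removed, and the load never exceeds $1+2/m\le1+\delta$. The final value is at least
$$OPT(\sigma)-2/m\ge(1-4/m)OPT(\sigma)\ge(1-\delta)OPT(\sigma).$$

**(II) Weighted items.** Order the small items seen so far by nonincreasing ratio of value to size, breaking ties by arrival time. Keep exactly those whose predecessors in this order have total size less than $g/m$. The total size of the predecessors of an item never decreases, so a discarded item is never needed again.

The kept small items have total size at most $(g+1)/m\le|O_S|+2/m$. At the end they are either all the small items, or an initial segment of the order of total size at least $|O_S|$. In either case their value is at least $v(O_S)$. If there are no large items, this completes the proof.

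For large items, the scale of the values is not known in advance. Define the *level* of a large item $u$ as $\lceil\log v(u)\rceil$, and let $\lambda$ be the largest level in $\sigma$. Every single item is feasible, so $2^\lambda\le2\,OPT(\sigma)$. Put $M=2\log m$, and let $\rho=\lambda\bmod M$ be a parameter.

When a large item arrives, the algorithm computes the least integer $\gamma\equiv\rho\pmod M$ that is at least every level seen so far, including the current one. The number $\gamma$ never decreases, and its final value is $\lambda$. The *rounded value* of the current item $u$ is
$$\lfloor m^2v(u)/2^\gamma\rfloor\in\{0,\dots,m^2\}.$$

The remaining parameters are an integer $s$ and a member of the exact family of Lemma 3 for capacity $s$ and values in $\{0,\dots,m^2\}$. That member processes the large items with their rounded sizes and values. Whenever $\gamma$ changes, all packed large items are removed, and the member is started afresh from the current item.

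Let $O'_L$ consist of the items of $O_L$ that arrive while $\gamma=\lambda$. Let $s$ be the total rounded size of $O'_L$, and choose the member that is optimal on the input of the last run. It packs a set $A$ whose rounded value is at least that of $O'_L$.

Put $\theta=2^\lambda/m^2$. Rounding loses less than $\theta$ on each item of $O'_L$. Each item of $O_L\setminus O'_L$ arrived while $\gamma\le\lambda-M$, so its value is at most $\theta$. Hence
$$v(A)\ge v(O_L)-m\theta\ge v(O_L)-(2/m)OPT(\sigma).$$

By (5), the large items occupy at most $|O_L|+1/m$ at all times, including during the earlier runs. Thus the load never exceeds $1+3/m\le1+\delta$. The final value is at least $(1-2/m)OPT(\sigma)\ge(1-\delta)OPT(\sigma)$.

**(III) Counting.** There are $m^{O(1)}$ choices of $s$, $g$, and $\rho$. For each of them, Lemma 3 gives a family of $2^{O(\log^2m)}$ members. Since $m<8/\delta$, the lemma follows. $\square$

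## 5. Concluding Remarks

For integer-sized unweighted items, we have shown that $\log K(N)=(\log N)^{2-o(1)}$, whether or not removal is allowed.

It remains open whether the true order is $\log^2N$, $\log^2N/\log\log N$, or something between them. Our lower bound loses the factor $\log\log N$ because each coordinate needs enough room for a sum of $r$ digits, and each round spends $\Theta(\log r)$ bits on fixing an inner product. Our upper bound uses little about the integers beyond the number of possible total sizes, so improving it may require more of their additive structure.

The ratio in Theorem 1 is not monotonic in $N$ [2]. We do not know whether $K(N)$ is.
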